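\documentclass[12pt,reqno]{article}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pf}{\noindent {\bf Proof.}\ \ }
\newcommand{\pfof}[1]{\noindent {\bf Proof of Theorem \ref{#1}.}\ \ }
\newcommand{\remark}{\noindent {\bf Remark.}\ \ }
\newcommand{\epf}{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \a {\alpha}
\def \b {\beta}
\def \g {\gamma}
\def \e {\varepsilon}
\def \d {\delta}
\def \l {\lambda}
\def \s {\sigma}
\def \w {\omega}
\def \f {\varphi}
\def \vc {{\rm vc}}
\def \vol {{\rm vol}}

\begin{document}
\title{Type and the Logarithm in Elton's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $n$ vectors of norm at most one with Rademacher average $\d n$,
Elton's Theorem extracts $s^2 n$ vectors with a lower
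$\ell_1$-estimate $t$. Mendelson and Vershynin showed that one can
have $s t \log^\g(2/t) \gtrsim \d$ for any $\g > 3/2$, and a later
inequality of Rudelson and Vershynin allows any $\g > 1$. We prove
that no $\g \le 1$ is possible. More generally, in every Banach space
whose supremum of types is $p < 2$, the possible exponents are exactly
$\g > 1/p$. The logarithm can be dropped in a Banach space if and only
if the space has type $2$.

In convex geometry, we show that the exponent $3/2$ in the theorem of
Rudelson and Vershynin on coordinate sections can be lowered to $1$,
and no further.
\end{abstract}

\section{Introduction}
%----------------------------------------------------------------------

If random signs produce little cancellation in a sum of vectors, then
many of these vectors admit little cancellation with any coefficients.
To be precise, let $x_1, \ldots, x_n$ lie in the unit ball of a real
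Banach space $X$, let $\e_i$ be independent random signs, and suppose
that
\begin{equation}                                  \label{average}
  \E \Big\| \sum_{i=1}^n \e_i x_i \Big\| \ge \d n.
\end{equation}
J.~Elton \cite{E} found numbers $s, t \in (0,1]$ depending only on
$\d$ such that some set $\s \subset \{1, \ldots, n\}$ satisfies
\begin{equation}                                  \label{st}
  |\s| \ge s^2 n, \qquad
  \Big\| \sum_{i \in \s} a_i x_i \Big\| \ge t \sum_{i \in \s} |a_i|
  \ \ \text{for all $a \in \R^\s$}.
\end{equation}
After the work of A.~Pajor \cite{Pa} and M.~Talagrand \cite{T 92},
S.~Mendelson and R.~Vershynin \cite{MV} obtained the right order
$s, t \gtrsim \d$ for each of the two parameters. This paper is about
their joint behavior.

Talagrand discovered that a loss in one parameter is compensated by a
gain in the other: one can arrange that
\begin{equation}                                  \label{tradeoff}
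  s \cdot t \, \log^\g (2/t) \ge c \d,
\end{equation}
with some absolute exponent $\g$. In \cite{MV} this is proved for all
$\g > 3/2$, and an example due to M.~Rudelson is given in which
$st \le \d$. The estimate rests on an integral bound for Gaussian
processes. M.~Rudelson and R.~Vershynin \cite{RV} removed the
logarithm from that bound, and as a result every $\g > 1$ is allowed.
The form \eqref{tradeoff} is needed in applications where $\d$ is
small. For instance, A.~Naor \cite{N} notes that it is the only source
of a logarithmic loss in one of his estimates. Our first result shows
that a full power of the logarithm has to stay.

\begin{theorem}                                   \label{example}
  For every $0 < \d \le 1$ and every integer $n \ge 1/\d$ there are
  vectors $x_1, \ldots, x_n$ in the unit ball of $\ell_1$ which
  satisfy \eqref{average}, and for which \eqref{st} implies
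  $$
  s \cdot t \le \frac{C \d}{\log(2/\d)},
  $$
  where $C$ is an absolute constant.
\end{theorem}

This is the worst possible case for each $\d$, up to the value of $C$
(see the remark after Theorem \ref{test}). The main question we
address is which feature of the space $X$ is responsible for the
logarithm. The answer is its type.

Recall that $X$ has {\em type} $p \in [1,2]$ if
$\E \|\sum \e_i y_i\| \le C (\sum \|y_i\|^p)^{1/p}$ for some $C$ and
all finite sequences $(y_i)$ in $X$. Let $p_X$ be the supremum of such
$p$. We call a function $\f : (0,1] \to [1,\infty)$ {\em admissible
for $X$} if there is $c > 0$ with the following property: whenever
vectors in the unit ball of $X$ satisfy \eqref{average}, they satisfy
\eqref{st} for some $\s$ and some $s,t \in (0,1]$ with
$s t \f(t) \ge c\d$. An exponent $\g \ge 0$ is admissible if
$\log_2^\g(2/t)$ is, that is, if \eqref{tradeoff} can always be
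achieved in $X$.

\begin{theorem}                                   \label{main}
  Let $X$ be a real Banach space.
  \begin{itemize}
  \item[(i)] If $p_X < 2$, then $\g$ is admissible for $X$ if and only
    if $\g > 1/p_X$.
  \item[(ii)] The exponent $\g = 0$ is admissible for $X$ if and only
    if $X$ has type $2$.
  \end{itemize}
\end{theorem}

Thus the critical exponent of $L_p[0,1]$ decreases from $1$ to $1/2$
as $p$ runs through $[1,2)$, and jumps to $0$ at $p=2$. In a space of
type $2$ the bound $st \gtrsim \d$ is achieved by a set $\s$ with one
element. So part (ii) says that Elton's Theorem holds without a
logarithm only where it is trivial. If $p_X = 2$ but $X$ does not have
type $2$, our results show that every $\g > 1/2$ is admissible and
$\g = 0$ is not; we do not determine the critical exponent in that
case.

Part (i) comes from a description of all scales at once. For a
nonempty set $\s$ let $t(\s)$ be the best constant $t$ in \eqref{st},
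and put
$$
  t_k = \max_{|\s| = k} t(\s), \qquad k = 1, \ldots, n.
$$
This sequence is non-increasing, and $t_1 = \max \|x_i\|$. It is the
inverse function of the shattering dimension of the dual ball (see
\eqref{vc} below). The next theorem tells exactly what upper bounds on
the numbers $t_k$ imply about the Rademacher average.

\begin{theorem}                                   \label{profile}
  Let $1 \le p < 2$, and let $X$ be a space of type $p$ which contains
  the spaces $\ell_p^N$ uniformly, for example $X = L_p[0,1]$. Given
  $\tau_1 \ge \cdots \ge \tau_n > 0$, set
  $\bar\tau_k = \min_{i \le k} (i/k)^{1-1/p} \tau_i$. Then
  $$
  \sup \; \E \Big\| \sum_{i=1}^n \e_i x_i \Big\|
  \asymp \sqrt{n} \,
  \Big( \sum_{k=1}^n \frac{(\sqrt{k} \, \bar\tau_k)^p}{k} \Big)^{1/p},
  $$
  where the supremum is over all $x_1, \ldots, x_n \in X$ with
  $t_k \le \tau_k$ for every $k$. The constants of equivalence depend
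  only on $X$ and $p$.
\end{theorem}

For $p=1$ the upper bound is the inequality of \cite{RV}. For $p > 1$
it improves on that inequality, replacing a sum over the dyadic scales
by an $\ell_p$-sum.

The same logarithm appears in convex geometry. Let $K$ be a symmetric
convex body in $\R^n$ which contains the Euclidean ball $B_2^n$, and
let $M_K$ be the mean of the norm $\|\cdot\|_K$ over the unit sphere.
Theorem 1.4 of \cite{RV}, an extension of the restricted invertibility
principle of Bourgain and Tzafriri to general norms, provides a set
$\s$ with
\begin{equation}                                  \label{section}
  |\s| \ge M^2 n, \qquad
  M \, (K \cap \R^\s) \subset \sqrt{|\s|} \, B_1^\s
\end{equation}
for $M = c M_K \log^{-3/2}(2/M_K)$. Here $B_1^\s$ is the unit ball of
$\ell_1$ in $\R^\s$. We find the right value of $M$.

\begin{theorem}                                   \label{sections}
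  There are absolute constants $c, C > 0$ with the following
  properties. Every symmetric convex body $K \supset B_2^n$ satisfies
  \eqref{section} for some $\s$ with $M = c M_K / \log(2/M_K)$. There
  are such bodies, with $M_K$ arbitrarily small, for which the
  inclusion in \eqref{section} fails for every nonempty $\s$ if
  $M > C M_K / \log(2/M_K)$.
\end{theorem}

Let us describe the closest earlier results. Two weaker forms of
Theorem \ref{example} are implicit in the literature. Talagrand's
space of infratype $2$ which is not of type $2$ \cite{T 04} rules out
$\g = 0$ in general. The matching theorem of Ajtai, Koml\'os and
Tusn\'ady \cite{AKT}, applied to point evaluations of Lipschitz
functions on a square, rules out $\g < 1/2$. Our vectors in $\ell_1$
are the tree analogue of these evaluations, and their random sums are
familiar from dyadic estimates of transportation cost \cite{Du}.
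Adding up many scales with equal contributions is also the usual way
to separate Sudakov's bound from Dudley's; compare the non-convex
example in \cite{RV}. As for upper bounds, an $\ell_p$-improvement of
Dudley's inequality for uniformly convex index sets is due to
Talagrand, see \cite{H}. We assume only type, and use instead trace
duality and volumes, in the spirit of Milman and Pisier \cite{MiP}.

Theorem \ref{example} is proved in Section \ref{s:example}, Theorems
\ref{main} and \ref{profile} in Section \ref{s:type}, and Theorem
\ref{sections} in Section \ref{s:sections}. We close the introduction
with an outline of the arguments.

In all our examples each vector is a sum of components which live in
subspaces of rapidly growing dimensions. A random sum feels all these
components together. On the other hand, given $k$ of the vectors, one
can choose coefficients which annihilate every component of dimension
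well below $k$, simply by solving linear equations. The components of
dimension well above $k$ are too short to matter. Hence each number
$t_k$ feels only one scale. With $L$ scales in $\ell_p$ the gain is
$L^{1/p}$. In a general space without type $2$ the components are
almost extremal systems for the type $2$ inequality, and cotype forces
their contributions to accumulate.

For the converse, $K$-convexity represents the Gaussian average as the
trace of a matrix. A block of $k$ singular values of this matrix
yields a $k$-dimensional coordinate projection of the dual ball with
large volume, and large volume yields a cube. The cotype of $X^*$
allows us to add up the blocks in $\ell_p$.

\section{The Proof of Theorem \ref{example}}
\label{s:example}
%----------------------------------------------------------------------

The letters $c, C$ stand for positive constants which may change from
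line to line. They may depend on $p$, on the space $X$ and on the
function $\f$ when these are present, and on nothing else. By $g_i$ we
denote independent standard Gaussian random variables. For a system
$x_1, \ldots, x_n$, in which repetitions are allowed, write
$$
  E = \E \Big\| \sum_{i=1}^n \e_i x_i \Big\|, \qquad
  G = \E \Big\| \sum_{i=1}^n g_i x_i \Big\|.
$$
Then $E \le \sqrt{\pi/2} \, G$. We shall bound $E$ from below and $G$
from above, so Theorems \ref{example}--\ref{profile} are also true for
Gaussian averages. Note that \eqref{st} with $|\s| = k$ implies
\begin{equation}                                  \label{st tk}
  t \le t_k \quad \text{and} \quad s \le \sqrt{k/n}.
\end{equation}

The following lemma says that $t(\s)$ does not notice a component of
small dimension.

\begin{lemma}                                     \label{kill}
  Let $|\s| = k$ and $x_i = y_i + z_i$ for $i \in \s$, where the
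  vectors $y_i$ span a space of dimension at most $k/2$. Then
  $$
  t(\s) \le \frac{3}{k} \, \E \Big\| \sum_{i \in \s} g_i z_i \Big\|.
  $$
\end{lemma}

\pf Let $P$ be the orthogonal projection in $\R^\s$ onto the subspace
$\{a : \sum a_i y_i = 0\}$. Its diagonal entries lie in $[0,1]$ and
add up to at least $k/2$. So the random vector $a = Pg$ satisfies
$$
  \E \sum_{i \in \s} |a_i| = \sqrt{2/\pi} \sum_{i \in \s} \sqrt{P_{ii}}
  \ge \frac{k}{\sqrt{2\pi}} \ge \frac{k}{3}.
$$
Also $t(\s) \sum |a_i| \le \|\sum a_i x_i\| = \|\sum a_i z_i\|$. Since
$g - Pg$ is centered and independent of $Pg$, Jensen's inequality
gives $\E \|\sum a_i z_i\| \le \E \|\sum g_i z_i\|$.
\epf

\subsection*{Constructing vectors on a tree}
%......................................................................

Fix $1 \le p < 2$ and $n \ge 1$, and let
$m = \lfloor \log_2 n \rfloor$. Label distinct unit basis vectors
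$e_\w$ of $\ell_p$ by the binary words $\w$ of length at most $m$.
Assign to every $i \le n$ a word of length $m$ in such a way that all
$2^m$ words are used, and let $\w(i,j)$ consist of the first $j$
letters of the word assigned to $i$. Given weights
$w_0, \ldots, w_m \ge 0$, define
\begin{equation}                                  \label{tree}
  x_i = \sum_{j=0}^m w_j \, e_{\w(i,j)}, \qquad
  \a_j = 2^{j(1/p - 1/2)} w_j.
\end{equation}

\begin{proposition}                               \label{p:tree}
  The vectors \eqref{tree} satisfy
  \begin{equation}                                \label{tree E}
    E \ge \frac{\sqrt{n}}{2} \Big( \sum_{j=0}^m \a_j^p \Big)^{1/p},
  \end{equation}
  and for every $k \le n$
  \begin{equation}                                \label{tree t}
    t_k \le 3 k^{1/p - 1} \Big( \sum_{j:\, 2^j > k/2} w_j^p \Big)^{1/p}
    \le \frac{C}{\sqrt{k}} \max_{j:\, 2^j > k/2} \a_j.
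  \end{equation}
\end{proposition}

\pf The coordinate of $\sum \e_i x_i$ at a word of length $j$ equals
$w_j$ times a sum of at least $2^{m-j} \ge n 2^{-j-1}$ independent
signs. By Khinchine's inequality its expected absolute value is at
least $\frac12 w_j \sqrt{n 2^{-j}}$. There are $2^j$ such words, so
\eqref{tree E} follows from Jensen's inequality.

Now let $|\s| = k$. Let $y_i$ be the part of the sum \eqref{tree} with
$2^j \le k/2$, and $z_i = x_i - y_i$. There are at most $k/2$ distinct
nonzero vectors among the $y_i$, so Lemma \ref{kill} applies. As
$p \le 2$, we have
$$
  \E \Big\| \sum_{i \in \s} g_i z_i \Big\|_p^p
  \le \sum_\w \Big( \sum_{i \in \s} z_i(\w)^2 \Big)^{p/2}
  \le \sum_{i \in \s} \|z_i\|_p^p
  = k \sum_{j:\, 2^j > k/2} w_j^p.
$$
This gives the first inequality in \eqref{tree t}. For the second one,
write $w_j^p = 2^{-j(1-p/2)} \a_j^p$ and sum the geometric series.
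\epf

We single out one choice of the weights. Let $p = 1$, $\l > 0$ and
$1 \le L \le m$. Take $\a_j = \l$ for $m - L < j \le m$, and
$\a_j = 0$ otherwise. Since $\sum_{j > m-L} 2^{-j/2} \le
4 \cdot 2^{(L-m-1)/2}$ and $2^{m+1} > n$, we obtain
\begin{equation}                                  \label{flat}
  \|x_i\| \le \frac{4 \l \, 2^{L/2}}{\sqrt{n}}, \qquad
  E \ge \frac{\l L \sqrt{n}}{2}, \qquad
  \max_k \sqrt{k} \, t_k \le C \l.
\end{equation}

\medskip

\pfof{example} For $\d > 1/16$ take $x_i = \d e_i$. Otherwise let
$L = \lfloor \log_2 (1/\d) \rfloor$, so that $4 \le L \le m$, and use
\eqref{flat} with $\l = 2\d\sqrt{n}/L$. Then
$\|x_i\| \le 8\sqrt{\d}/L \le 1$ and $E \ge \d n$. By \eqref{st tk},
condition \eqref{st} implies $st \le C\l/\sqrt{n} = 2C\d/L$.
\epf

\remark The proof of \eqref{tree t} applies to any $k$ vectors from
the absolutely convex hull of the $x_i$. So nothing would be gained by
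allowing convex blocks in place of subsets.

\section{The Proofs of Theorems \ref{main} and \ref{profile}}
\label{s:type}
%----------------------------------------------------------------------

A space $Y$ has {\em cotype} $q < \infty$ if
$(\sum \|y_i\|^q)^{1/q} \le C \, \E \|\sum \e_i y_i\|$ for all finite
sequences in $Y$. By Jensen's inequality, independent symmetric random
vectors $Z_j$ in such a space satisfy
\begin{equation}                                  \label{cotype}
  \Big( \sum_j (\E \|Z_j\|)^q \Big)^{1/q}
  \le C \, \E \Big\| \sum_j Z_j \Big\|.
\end{equation}
We shall use three classical facts, all of which can be found in
\cite{Ma}.
\begin{itemize}
\item[(a)] If $X$ has type $p > 1$, then $X^*$ has cotype
  $q = p/(p-1)$, with a constant controlled by the type constant of
  $X$.
\item[(b)] (Maurey--Pisier \cite{MP}, with Krivine's theorem.) An
  infinite dimensional space $X$ contains the spaces $\ell_{p_X}^N$
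  uniformly. A space with no finite cotype contains the spaces
  $\ell_\infty^N$, and hence also $\ell_1^N$, uniformly.
\item[(c)] (Pisier \cite{Pi 82}.) A space $X$ of type $p > 1$ is
  $K$-convex. We need this in its dual form (see \cite{Pi 89},
  Chapters 2 and 3): if $Y$ is the span of $x_1, \ldots, x_n \in X$,
  then there are $f_1, \ldots, f_n \in Y^*$ with
  $$
  \sum_{i=1}^n f_i(x_i) \ge G, \qquad
  \E \Big\| \sum_{i=1}^n g_i f_i \Big\| \le C,
  $$
  where $C$ depends only on $X$.
\end{itemize}

\subsection*{Bounding volumes of coordinate projections}
%......................................................................

The shattering dimension $\vc(A,r)$ of a class of functions $A$ is the
largest size of a set $\s$ for which there is $h \in \R^\s$ with this
property: for each $\s' \subset \s$, some $f \in A$ satisfies
$f \le h$ on $\s'$ and $f \ge h + r$ on $\s \setminus \s'$. To the
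vectors $x_1, \ldots, x_n$ we attach the symmetric convex compact set
$$
  B = \big\{ (f(x_i))_{i \le n} : \ f \in X^*, \ \|f\| \le 1 \big\}
  \subset \R^n.
$$
Let $P_\s$ be the coordinate projection onto $\R^\s$. By duality,
$t(\s) \ge t$ if and only if $P_\s B \supset [-t,t]^\s$. By symmetry
and convexity, this holds as soon as $P_\s B$ contains some translate
of that cube. As explained in Section 3 of \cite{MV}, it follows that
\begin{equation}                                  \label{vc}
  v(t) := |\{k : t_k \ge t\}| = \vc(B, 2t), \qquad t > 0.
\end{equation}
Put $V_k = \max_{|\s| = k} \vol(P_\s B)$ and $V_0 = 1$. The next lemma
is a variant of the volumetric estimates in \cite{VC}, \cite{Pa} and
\cite{RV}.

\begin{lemma}                                     \label{volume}
  For $1 \le k \le n$ one has
  $V_k^{1/k} \le \frac{32}{k} \max_{i \le k} i \, t_i$.
\end{lemma}

\pf Let $D \subset \R^\s$ be convex and compact, $h > 0$ and
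$i \in \s$. Passing from $D$ to $D \cap (D - h e_i)$ shortens each
chord in the direction $e_i$ by at most $h$. Therefore
$$
  \vol(D) \le \vol \big( D \cap (D - h e_i) \big)
     + h \, \vol (P_{\s \setminus \{i\}} D).
$$
Apply this inequality to both new sets with another coordinate, and
continue until all coordinates have been used. We arrive at
$\vol(D) \le \sum_{\rho \subset \s} h^{|\s| - |\rho|} \vol(D_\rho)$,
where $D_\rho \subset \R^\rho$ results from intersecting at the
coordinates in $\rho$ and projecting at the others. Convexity gives
$D_\rho + [0,h]^\rho \subset P_\rho D$. For $D = P_\s B$ we conclude
that
\begin{equation}                                  \label{erosion}
  \vol(P_\s B) \le \sum_\rho h^{|\s| - |\rho|} V_{|\rho|},
\end{equation}
where the sum runs over $\rho = \emptyset$ and those
$\rho \subset \s$ for which $t(\rho) \ge h/2$.

Let $R = \max_{i \le k} i t_i$; we may assume $R > 0$. We prove by
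induction that $V_l \le (32R/l)^l$ for $0 \le l \le k$, the right side
being $1$ for $l=0$. Take $|\s| = l \ge 1$ and $h = 4R/l$. Since
$|\rho| \, t(\rho) \le R$, only sets with $|\rho| \le l/2$ appear in
\eqref{erosion}. Hence
$$
  V_l \le 2^l \max_{0 \le i \le l/2}
     \Big( \frac{4R}{l} \Big)^{l-i} \Big( \frac{32R}{i} \Big)^i
  = \Big( \frac{8R}{l} \Big)^l
     \max_{0 \le i \le l/2} \Big( \frac{8l}{i} \Big)^i.
$$
The function $(8l/i)^i$ increases on $[0, l/2]$, so the last maximum
is at most $4^l$.
\epf

\subsection*{An integral inequality under type $p$}
%......................................................................

Define
$$
  I_p = \sum_{k=1}^n k^{p/2 - 1} t_k^p, \qquad 1 \le p < 2.
$$
Since $I_p = p \int_0^\infty t^{p-1} \sum_{k \le v(t)} k^{p/2-1} \, dt$
and $(t_k)$ is non-increasing, we have
\begin{equation}                                  \label{three forms}
  I_p \asymp \int_0^\infty \big( t \sqrt{v(t)} \big)^p \, \frac{dt}{t}
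  \asymp \sum_{l \ge 0:\, 2^l \le n} \big( 2^{l/2} t_{2^l} \big)^p
\end{equation}
with absolute constants.

\begin{theorem}                                   \label{integral}
  If $X$ has type $p$, $1 \le p < 2$, then any vectors
  $x_1, \ldots, x_n \in X$ satisfy $G \le C \sqrt{n} \, I_p^{1/p}$,
  where $C$ depends only on $X$ and $p$.
\end{theorem}

\pf For $p = 1$ this is the inequality
$G \le C\sqrt{n} \int_0^\infty \sqrt{\vc(B,t)} \, dt$ of Rudelson and
Vershynin (\cite{RV}, Theorem 1.2 combined with Dudley's entropy
bound).

Let $p > 1$ and $q = p/(p-1)$. Take $Y$ and $f_i$ as in (c). By the
Hahn--Banach theorem, $B$ does not change when $X$ is replaced by $Y$.
Define $S : \R^n \to Y^*$ and $A : \R^n \to \R^n$ by
$$
  Sa = \sum_{i=1}^n a_i f_i, \qquad Aa = \big( (Sa)(x_i) \big)_{i \le n}.
$$
Then $Aa \in \|Sa\| \, B$ for every $a$, and the trace of $A$ is at
least $G$. Let $\l_1 \ge \cdots \ge \l_n \ge 0$ be the singular values
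of $A$, and choose orthonormal bases $(\xi_r)$, $(\eta_r)$ with
$A \xi_r = \l_r \eta_r$. We have
\begin{equation}                                  \label{trace}
  G \le \sum_{r=1}^n \l_r \le \sum_{j \ge 0:\, 2^j \le n} 2^j \l_{2^j}.
\end{equation}
For each $j$ in this sum, let $H_j$ be the span of the $\xi_r$ with
$2^{j-1} < r \le 2^j$, and let $k_j = \lceil 2^{j-1} \rceil$ be its
dimension. Put $b_j = \E \|S \zeta_j\|$, where $\zeta_j$ is the
orthogonal projection of $g = (g_i)$ onto $H_j$. The vectors $\zeta_j$
are independent, so (a), \eqref{cotype} and (c) give
\begin{equation}                                  \label{bj}
  \Big( \sum_j b_j^q \Big)^{1/q}
  \le C \, \E \Big\| \sum_j S\zeta_j \Big\| \le C \, \E \|Sg\| \le C.
\end{equation}

Fix $j$ with $\l_{2^j} > 0$ and write $k = k_j$. By Markov's
inequality, the set $U = \{a \in H_j : \|Sa\| \le 2b_j\}$ has standard
Gaussian measure at least $1/2$ in $H_j$. Its $k$-dimensional volume
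is then at least $\frac12 (2\pi)^{k/2} \ge 1$. So $AU$ is a subset of
$2 b_j B$ which lies in the $k$-dimensional space $AH_j$ and has
volume at least $\l_{2^j}^k$. By the Cauchy--Binet formula there is
$\s$ with $|\s| = k$ such that $P_\s$ multiplies volumes in $AH_j$ by
at least $\binom{n}{k}^{-1/2} \ge (k/en)^{k/2}$. Thus
$\l_{2^j} \sqrt{k/en} \le 2 b_j V_k^{1/k}$, and since $2^j \le 2k$,
\begin{equation}                                  \label{block}
  2^j \l_{2^j} \le 4 \sqrt{en} \; b_j \sqrt{k_j} \, V_{k_j}^{1/k_j}.
\end{equation}
This is also true, trivially, if $\l_{2^j} = 0$.

For $k = 2^l$, Lemma \ref{volume} and the monotonicity of $(t_i)$
yield
$$
  \big( \sqrt{k} \, V_k^{1/k} \big)^p
  \le 64^p \sum_{h=0}^l 2^{(h-l)p/2} \big( 2^{h/2} t_{2^h} \big)^p.
$$
Every $k_j$ is a power of two, and each power occurs at most twice.
Summing and using \eqref{three forms}, we get
$\sum_j (\sqrt{k_j} \, V_{k_j}^{1/k_j})^p \le C I_p$. It remains to
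substitute \eqref{block} into \eqref{trace} and to apply H\"older's
inequality together with \eqref{bj}.
\epf

\pfof{profile} Let $i \le k$. A set of $k$ indices contains
$r = \lfloor k/i \rfloor \ge k/2i$ disjoint subsets of size $i$. Each
of them supports a combination of the vectors which has norm at most
$t_i$ and whose coefficients have $\ell_1$-norm one. By type $p$, some
signed sum of these $r$ combinations has norm at most $C r^{1/p} t_i$.
Hence $t_k \le C (i/k)^{1-1/p} t_i$. So the bounds $t_k \le \tau_k$
imply $t_k \le C \bar\tau_k$, and the upper estimate follows from
Theorem \ref{integral}.

For the lower estimate, note that $\b_k = k^{1-1/p} \bar\tau_k$ is
non-increasing. Put $k(l) = \min(2^{l+1} - 1, n)$ and define the
weights in \eqref{tree} by
$$
  \sum_{j=l}^m w_j^p = \b_{k(l)}^p, \qquad l = 0, \ldots, m.
$$
If $2^l \le k \le k(l)$, then \eqref{tree t} gives
$t_k \le 3 k^{1/p-1} \b_{k(l)} \le 3 \bar\tau_k \le 3\tau_k$. With
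$\theta = 1 - p/2 > 0$, and since $k(0) = 1$, we have
\begin{align*}
  \sum_{k=1}^n k^{p/2-1} \bar\tau_k^p = \sum_{k=1}^n k^{-p/2} \b_k^p
  &\le \b_1^p + \sum_{l=0}^m \b_{k(l)}^p
        \sum_{2^{l+1} \le k < 2^{l+2}} k^{-p/2} \\
  &\le C \sum_{l=0}^m 2^{l\theta} \sum_{j=l}^m w_j^p
   \le C \sum_{j=0}^m 2^{j\theta} w_j^p = C \sum_{j=0}^m \a_j^p.
\end{align*}
By \eqref{tree E}, these vectors have the required average. They lie
in some $\ell_p^N$, so we can transfer them into $X$ and divide them
by a constant to achieve $t_k \le \tau_k$.
\epf

The same two ingredients give an integral test for admissibility.

\begin{theorem}                                   \label{test}
  Let $1 \le p < 2$, and let $\f : (0,1] \to [1,\infty)$ be a
  non-increasing function such that $\sqrt{t} \, \f(t)$ is bounded. Put
  $$
  J = \int_0^1 \frac{dt}{t \, \f(t)^p}.
  $$
  \begin{itemize}
  \item[(i)] If $J < \infty$ and $X$ has type $p$, then $\f$ is
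    admissible for $X$. Moreover, one can have in addition
    $s, t \ge c\d$.
  \item[(ii)] If $J = \infty$ and $X$ contains the spaces $\ell_p^N$
    uniformly, then $\f$ is not admissible for $X$.
  \end{itemize}
\end{theorem}

\pf (i) Put $s(t) = \sqrt{v(t)/n}$. Then $s(t) \le 1$, $s(t) = 0$ for
$t > 1$, and \eqref{st} holds with $s = s(t)$ for some $\s$. By Theorem
\ref{integral} and \eqref{three forms},
$\int_0^1 (t s(t))^p \, dt/t \ge 2 (c\d)^p$ for some $c > 0$. The range
$t < c\d$ contributes at most $(c\d)^p$, so
\begin{equation}                                  \label{cut}
  \int_{c\d}^1 \big( t s(t) \big)^p \, \frac{dt}{t} \ge (c\d)^p.
\end{equation}
Comparing this integral with $J$, we find $t \in [c\d, 1]$ such that
$t s(t) \f(t) \ge c\d / (2J)^{1/p}$. As $t\f(t)$ is bounded, we also
have $s(t) \ge c' \d$.

(ii) Use \eqref{tree} with $n = 2^m$ and $\a_j = 1/\f(2^{-j})$. This
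sequence is non-increasing, and $J = \infty$ implies
$\sum_{j \ge 0} \a_j^p = \infty$. By \eqref{tree t},
$\max \|x_i\| = t_1 \le C$. After transferring the vectors into $X$
and dividing them by a constant, we may assume that they lie in the
unit ball of $X$, and that
$$
  \d := \frac{E}{n} \ge \frac{c}{\sqrt{n}}
     \Big( \sum_{j=0}^m \a_j^p \Big)^{1/p}, \qquad
  \sqrt{k} \, t_k \le \frac{C}{\f(2^{-j(k)})},
$$
where $j(k)$ is the least $j \ge 0$ with $2^j > k/2$. Suppose that
\eqref{st} holds with $|\s| = k$. If $t \ge 2/k$, then
$\f(t) \le \f(2^{-j(k)})$, so $\sqrt{k} \, t \f(t) \le C$. If
$t < 2/k$, then $\sqrt{k} \, t \f(t) \le \sqrt{2t} \, \f(t) \le C$. In
both cases $s t \f(t) \le C/\sqrt{n}$ by \eqref{st tk}, and this is
$o(\d)$ as $m \to \infty$.
\epf

\remark For $p=1$, inequality \eqref{cut} holds in every space with an
absolute constant. Comparing it with
$\int_{c\d}^1 (t + 1/\log(2/\d)) \, dt/t \le C$, we find $s,t \ge c\d$
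which satisfy \eqref{st} and $st \ge c\d/\log(2/\d)$. Thus Theorem
\ref{example} is sharp.

\subsection*{Constructing vectors in a space without type $2$}
%......................................................................

A space may fail type $2$ without containing the spaces $\ell_p^N$
uniformly for any $p < 2$. The levels of the tree then have to be
found inside the space itself.

\begin{proposition}                               \label{no type 2}
  Assume that $X$ has finite cotype and does not have type $2$. Then
  there are systems $x_1, \ldots, x_n$ in $X$ with
  $\max_k \sqrt{k} \, t_k \le 12$ and with $E/\sqrt{n}$ arbitrarily
  large.
\end{proposition}

\pf For an integer $d \ge 1$ let
$$
  T(d) = \sup \Big\{ \frac{1}{\sqrt{k}} \,
    \E \Big\| \sum_{i=1}^k g_i z_i \Big\| : \
    1 \le k \le d, \ z_i \in X, \ \|z_i\| \le 1 \Big\}.
$$
This function is finite and non-decreasing. Splitting a sum into four
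parts shows that
\begin{equation}                                  \label{doubling}
  T(4d) \le 2 T(d).
\end{equation}
Moreover, $T$ is unbounded. Indeed, if the numbers $m_i = \|y_i\|^2$
are positive integers, then replacing each $y_i$ by $m_i$ copies of the
unit vector $y_i/\sqrt{m_i}$ does not change the law of the Gaussian
sum. Hence $\E \|\sum g_i y_i\| \le (\sup T) (\sum \|y_i\|^2)^{1/2}$.
This extends to all $y_i$ by scaling and approximation, so a bounded
$T$ would give type $2$.

Fix $L$ and choose $d_1, \ldots, d_L$ with $T(d_{l+1}) > 2T(d_l)$. By
\eqref{doubling}, $d_{l+1} > 4 d_l$. For each $l$ pick $n_l \le d_l$
and vectors $u_{l,1}, \ldots, u_{l,n_l}$ of norm at most $1/T(d_l)$
such that
$$
  Z_l = \frac{1}{\sqrt{n_l}} \sum_{r=1}^{n_l} g_{l,r} \, u_{l,r}
  \quad \text{satisfies} \quad \E \|Z_l\| \ge \frac12.
$$
Here all $g_{l,r}$ are independent. Our system consists of the vectors
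$$
  \sum_{l=1}^L \theta_l \, u_{l, r_l}, \qquad
  \theta_l \in \{-1,1\}, \quad 1 \le r_l \le n_l,
$$
where every choice of $(\theta_l, r_l)_{l \le L}$ is taken $N$ times.
Thus $n = N \prod_l (2n_l)$.

Let $|\s| = k$. Write $x_i = y_i + z_i$, where $y_i$ collects the terms
with $4 d_l \le k$. The $y_i$ lie in a space of dimension at most
$\sum_{l:\, 4d_l \le k} d_l \le k/2$. If there are no other terms,
then $t(\s) = 0$ by Lemma \ref{kill}. Otherwise let $l$ be the first
index with $4d_l > k$. Then $\|z_i\| \le 2/T(d_l)$, while
$T(k) \le 2T(d_l)$ by \eqref{doubling}. Lemma \ref{kill} gives
$$
  t(\s) \le \frac{3}{k} \cdot \sqrt{k} \, T(k) \cdot \frac{2}{T(d_l)}
  \le \frac{12}{\sqrt{k}}.
$$

It remains to estimate $E$. Averaging over the signs $\theta_l$ removes
the mixed terms, so
$$
  \frac1n \sum_{i=1}^n x_i \otimes x_i
  = \sum_{l=1}^L \frac{1}{n_l} \sum_{r=1}^{n_l} u_{l,r} \otimes u_{l,r}.
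$$
This is the covariance of $Z_1 + \cdots + Z_L$. By the central limit
theorem in the finite dimensional span of the $u_{l,r}$, the vector
$n^{-1/2} \sum \e_i x_i$ converges in law to $Z_1 + \cdots + Z_L$ as
$N \to \infty$. If $X$ has cotype $q$, we conclude from \eqref{cotype}
that
$$
  \liminf_{N \to \infty} \frac{E}{\sqrt{n}}
  \ge \E \|Z_1 + \cdots + Z_L\| \ge c L^{1/q}.
$$
Since $L$ was arbitrary, the proof is complete.
\epf

\pfof{main} (i) If $\g > 1/p_X$, then $X$ has some type $p \in [1,2)$
with $\g p > 1$, and Theorem \ref{test}(i) applies. If
$\g \le 1/p_X$, use (b) and Theorem \ref{test}(ii) with $p = p_X$; note
that $X$ is infinite dimensional because $p_X < 2$.

(ii) If $X$ has type $2$, then \eqref{average} gives
$\d n \le C \sqrt{n} \, t_1$. A single vector of largest norm satisfies
\eqref{st} with $s = n^{-1/2}$ and $t = t_1$, so $st \ge \d/C$.

Suppose that $X$ does not have type $2$. If it has no finite cotype,
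then $\g = 0$ is not admissible by (b) and Theorem \ref{test}(ii) with
$p = 1$. Otherwise divide the vectors of Proposition \ref{no type 2}
by $12$. They then lie in the unit ball, and \eqref{st} implies
$st \le n^{-1/2}$, whereas $\d \sqrt{n}$ can be arbitrarily large.
\epf

\section{Application: Coordinate Sections of Convex Bodies}
\label{s:sections}
%----------------------------------------------------------------------

All constants in this section are absolute. Let $\nu$ be the uniform
probability measure on $\{1, \ldots, n\}$, write $L_p = L_p(\nu)$, and
let $N(A,t,L_p)$ be the least number of balls of radius $t$ in $L_p$
that cover a class $A$. We need two entropy estimates. The first is
Theorem 1 of \cite{MV} in its $L_4$ version (the remark at the end of
Section 2 there): if $A$ is bounded by $1$, then
\begin{equation}                                  \label{MV}
  \log N(A,t,L_4) \le C \, \vc(A,ct) \log(2/t), \qquad 0 < t < 1.
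\end{equation}
The second is Theorem 1.3 of \cite{RV}: if a class $A$ on any domain
satisfies $\vc(A,4r) \le \frac12 \vc(A,r)$ for all $r > 0$, then
$\log N(A,t,L_2(\mu)) \le C \, \vc(A,ct)$ for every $t > 0$ and every
finitely supported probability measure $\mu$. The regularity may be
imposed on a majorant instead.

\begin{lemma}                                     \label{majorant}
  Let $\psi$ be a decreasing bijection of $(0,\infty)$ with
  $\psi(4r) \le \psi(r)/4$. If $A \subset \R^n$ satisfies
  $\vc(A,r) \le \psi(r)$ for all $r > 0$, then
  $\log N(A,t,L_2) \le C \psi(ct)$ for all $t > 0$.
\end{lemma}

\pf The box $Q = \prod_{j \ge 1} [0, \psi^{-1}(j)]$ has
$\vc(Q,r) = \lfloor \psi(r) \rfloor$. View $A \times Q$ as a class on
the disjoint union of the two domains. Its shattering dimension is
$\vc(A,r) + \vc(Q,r)$, which lies between $\lfloor \psi(r) \rfloor$
and $2\lfloor \psi(r) \rfloor$. Since
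$\lfloor \psi(4r) \rfloor \le \frac14 \lfloor \psi(r) \rfloor$, the
quoted theorem applies to $A \times Q$ with $\mu = \nu$.
\epf

For $A \subset \R^n$ put
$W(A) = \E \sup_{f \in A} n^{-1/2} \sum_i g_i f(i)$. If $A$ lies in the
unit ball of $L_2$, then Dudley's chaining bound, stopped at the scale
$0 < \rho < 1$, reads
\begin{equation}                                  \label{dudley}
  W(A) \le C \rho \sqrt{n} + C \int_\rho^1 \sqrt{\log N(A,t,L_2)} \, dt.
\end{equation}
By the truncation of $f$ at the level $R$ we mean
$\max(-R, \min(f,R))$. This is a non-decreasing $1$-Lipschitz function
of $f$, so truncating a class does not increase its shattering
dimension. Neither does subtracting a fixed function.

\medskip

\pfof{sections} Let $x_i$ be the coordinate vectors of
$(\R^n, \|\cdot\|_K)$. Then $B$ is the polar of $K$, and
$G \asymp M_K \sqrt{n}$. The inclusion in \eqref{section} is
equivalent to $\sqrt{|\s|} \, t(\s) \ge M$.

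We start with the example. Let $n = 2^m$, $1 \le L \le m$ and
$\l = 2^{-L/2}/4$. The vectors in \eqref{flat} are linearly
independent; let $\|a\|_K$ be the $\ell_1$-norm of their combination
with coefficients $a$. By \eqref{flat},
$\|a\|_K \le n^{-1/2} \|a\|_1 \le \|a\|_2$, so $K \supset B_2^n$. A
computation coordinate by coordinate gives
$G = \sqrt{2/\pi} \, \l L \sqrt{n}$. Hence $M_K \asymp L 2^{-L/2}$,
which tends to zero as $L \to \infty$, and $\log(2/M_K) \le CL$. For
every nonempty $\s$,
$$
  \sqrt{|\s|} \, t(\s) \le C\l \le \frac{C M_K}{L}
  \le \frac{C M_K}{\log(2/M_K)}.
$$

Now let $K \supset B_2^n$ be arbitrary, so that $M_K \le 1$. Put
$\Lambda = \log(2/M_K)$. Assume that no $\s$ satisfies \eqref{section}
for a given $M > 0$. It suffices to show that $M_K \le C M \Lambda$.

The class $F = \sqrt{n} \, B$ lies in the unit ball of $L_2$, and
$W(F) = G \ge c M_K \sqrt{n}$. If $k = \vc(F,r) \ge 1$, then by
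\eqref{vc} some $\s$ of size $k$ has $t(\s) \ge r/(2\sqrt{n})$. By our
assumption, either $k < M^2 n$ or $\sqrt{k} \, t(\s) < M$. Therefore
\begin{equation}                                  \label{vcF}
  \vc(F,r) \le M^2 n \, (1 + 4r^{-2}), \qquad r > 0.
\end{equation}

Let $A$ be the truncation of $F$ at the level $R = (C_0/M_K)^2$, where
$C_0 > 1$ is a large constant. The part removed from $f \in F$ has
$L_2$-norm at most $1$ and is supported on a set of measure at most
$R^{-2}$. So its $L_{4/3}$-norm is at most $R^{-1/2}$. As
$\E \|g\|_{L_4} \le 2$, H\"older's inequality gives
\begin{equation}                                  \label{WA}
  W(A) \ge W(F) - 2\sqrt{n/R} \ge c M_K \sqrt{n}.
\end{equation}

We cover $A$ in two steps. First, \eqref{MV} applied to $A/R$ with
$t = 1/R$, together with \eqref{vcF}, shows that
$\log N(A,1,L_4) \le C M^2 n \Lambda$. Let $h$ be the center of one of
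these balls, and let $0 < t < 1$. Truncate the class
$\{f - h : f \in A, \ \|f-h\|_{L_4} \le 1\}$ at the level $2/t$. This
moves each function by at most $t/2$ in $L_2$. The resulting class
$A'$ satisfies \eqref{vcF}, and $\vc(A',r) = 0$ for $r > 4/t$. Hence
$$
  \vc(A',r) \le \psi(r) := 4 M^2 n \Big( \frac{1}{tr} + \frac{1}{r^2} \Big),
  \qquad r > 0.
$$
By Lemma \ref{majorant}, $\log N(A',t/2,L_2) \le C M^2 n \, t^{-2}$.
Combining the two steps, we obtain
$$
  \log N(A,t,L_2) \le C M^2 n \, (\Lambda + t^{-2}), \qquad 0 < t < 1.
$$
Finally, apply \eqref{dudley} with $\rho = c_0 M_K$, where $c_0$ is so
small that the first term is at most half of the lower bound in
\eqref{WA}. This yields
$$
  M_K \le C M \big( \sqrt{\Lambda} + \log(1/\rho) \big) \le C M \Lambda,
$$
as required.
\epf

\end{document}
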